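# ONE GRADIENT, ONE SOLVE: THE PRICE OF CONSISTENT LEARNING FROM RESIDUAL CYCLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solver-free methods for decision-focused learning replace the downstream solver by an optimality test at a reference solution. For minimum-cost flow (MCF), the test asks whether some residual cycle is improving. We show that no training signal of this kind can be both Fisher consistent and cheaper than solving. For the assignment problem, a single gradient of any convex residual-cycle loss that is consistent under Gaussian noise contains the entire optimal solution of an arbitrary instance of half the size. The same conclusion holds for nonconvex update rules, unless some Gaussian distribution gives them an equilibrium at which the most expensive decision is predicted to be optimal. Preprocessing does not avoid this cost. For piecewise-linear or smooth margin losses that are consistent under symmetric noise, the gradients at one fixed training example solve every instance of a given size and weight range. SPO+ uses one solve per gradient, so these results are tight. We also prove a constant regret lower bound for signals computed from the residual graph alone, and show that under asymmetric noise the cube is the only 0/1 problem with a consistent residual-cycle signal.

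# 1 INTRODUCTION

Decision-focused learning trains a cost predictor for the quality of the decisions it induces. The standard convex surrogate, SPO+, has two attractive properties (Elmachtoub & Grigas, 2022). It does not punish a prediction for favoring the correct decision too strongly. It is also Fisher consistent under symmetric noise: with unlimited data and a rich enough model, minimizing it gives the best decisions. Its drawback is that every gradient requires a downstream solve.

Several methods remove that solve by working with optimality conditions at a precomputed reference solution (Sun et al., 2023; Berden et al., 2026). GapCycle (Anonymous, 2026) does this for MCF by penalizing the most violated cycle in the reference flow's residual graph. Its hinge bounds regret on each example, but its Fisher consistency is left open. More generally, can any choice of cycles, weights, margins, or precomputed information recover the guarantee of SPO+ without its solves?

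We answer this question in the negative. A fixed-point argument shows that a consistent signal must balance exactly wherever the prediction is tied. Residual cycles have prescribed signs, so balance is possible only if the signal points from the best flow toward the *worst* of the tied flows. Finding that flow is a new optimization problem, and a doubling construction lets us read its whole solution from one gradient.

The contributions are: (i) structure theorems for consistent training signals on every polytope; (ii) our main result, Theorem 3, that one consistent gradient solves an assignment problem, even after unlimited preprocessing of the training example; and (iii) unconditional impossibility results for residual-graph signals and for asymmetric noise. We also show that the GapCycle objective itself is not Fisher consistent.

# 2 RELATED WORK

**Consistency in decision-focused learning.** Elmachtoub & Grigas (2022) prove Fisher consistency of SPO+ under central symmetry. Liu & Grigas (2021) give calibration bounds, and Xu et al. (2026) determine when its population minimizer is unique. Ho-Nguyen & Kılınç-Karzan (2022) show that SPO+ can fail without symmetry. Those results analyze particular losses. Ours quantify over all losses of a given kind and make no assumption on a model class.

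**Optimality-based and solver-free training.** MOM uses reduced costs (Sun et al., 2023), LAVA uses adjacent vertices (Berden et al., 2026), and GapCycle uses minimum-mean cycles. WISE is both solver-free and Fisher consistent (Wan & Liu, 2026), but it is a weighted regression that does not involve the feasible set. Our results explain why the two kinds of guarantee have not been combined.

**Calibration and oracle reductions.** A convex binary margin loss is calibrated exactly when it has a negative derivative at zero (Bartlett et al., 2006). We borrow the idea of examining the gradient at a tie. Duchi et al. (2010) and Calauzènes et al. (2012) prove impossibility results for convex ranking surrogates; the former also connect consistency with NP-hardness. Hardness of that kind says nothing about a polynomial-time problem such as MCF. Schulz et al. (1995) solve 0/1 programs with polynomially many calls to an improving-direction oracle. The distinction here is that consistency makes a single call enough.

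# 3 RESIDUAL-CYCLE TRAINING

## 3.1 Problem Setting: Decisions and Fisher Consistency

Let $\mathcal X\subset\mathbb R^m$ be a polytope with at least two vertices, such as the feasible set of an MCF instance. Write

$$\mathcal S=\operatorname{span}(\mathcal X-\mathcal X),\qquad \operatorname{Opt}(v)=\arg\min_{x\in\mathcal X}v^\top x .$$

A cost $c$ is *generic* if $\operatorname{Opt}(c)$ is a single vertex $x^\star(c)$. Almost every cost is generic. Adding a vector in $\mathcal S^\perp$, such as a vector of node-potential differences, changes no decision.

With an unrestricted predictor, each context can be treated separately. Its cost is $c=\mu+\xi$. Throughout, the *noise* $\xi$ has mean zero, finite moments of all orders, and an everywhere positive density. It is *symmetric* if the density is even.

A *convex loss* is a nonnegative Borel function $\ell(v,c)$ of polynomial growth that is convex in the prediction $v$ and unchanged when $v$ moves along $\mathcal S^\perp$. It is *Fisher consistent* for a class of noise laws if, for every such law and every $\mu$, the risk $R_\mu(v)=\mathbb E\,\ell(v,\mu+\xi)$ has a minimizer and

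$$v\in\arg\min R_\mu\quad\Longrightarrow\quad \operatorname{Opt}(v)\subseteq\operatorname{Opt}(\mu). \tag{1}$$

This asks for correct decisions under every tie-breaking rule. It does not ask the loss to estimate $\mu$. SPO+ satisfies it under symmetric noise, because its minimizer set is $\mu+\mathcal S^\perp$ (Elmachtoub & Grigas, 2022; Xu et al., 2026).

## 3.2 Residual Directions

For a vertex $x$, define

$$T(x)=\operatorname{cone}(\mathcal X-x),\qquad N(x)=\{v:x\in\operatorname{Opt}(v)\}.$$

These cones are dual to each other. For MCF, $T(x)$ consists of the nonnegative combinations of residual cycles at $x$ (Ahuja et al., 1993).

For vertices $x,x'$, let $F(x,x')$ be the smallest face containing both, and put

$$D(x,x')=\operatorname{cone}\big(F(x,x')-x\big).$$

For MCF, these are the residual circulations at $x$ that avoid every arc on which $x$ and $x'$ meet the same bound. If $\operatorname{Opt}(\pi)=F(x,x')$, the definitions give

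$$\pi^\top y\ge0\ \text{ on }T(x)\cup T(x'),\qquad T(x)\cap\pi^\perp=D(x,x'). \tag{2}$$

## 3.3 Training Signals

A *signal* is a Borel map $y(v,c)\in\mathcal S$ of polynomial growth. It is the direction in which training moves prediction $v$ after observing $c$. It need not be a gradient. It is *residual* if

$$y(0,c)\in T(x^\star(c))\setminus\{0\}\qquad\text{for generic }c. \tag{3}$$

Only the zero prediction is constrained.

For convex losses, (3) follows from a minimal requirement. Fit the one-parameter model $\hat c=\theta u$ to a single noiseless example $c$, where $u$ has the same unique optimum as $c$. Every $\theta>0$ gives the correct decision, so the loss should prefer some $\theta>0$ to $\theta=0$. If it always does, every negative subgradient $y$ at zero satisfies $y^\top u>0$ on the interior of $N(x^\star(c))$. This implies (3).

The mean update is $Y_\mu(v)=\mathbb E\,y(v,\mu+\xi)$. We use three further terms.

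- A prediction $v$ is an *equilibrium* if $0\in\overline{\operatorname{conv}}\,Y_\mu(U)$ for every neighborhood $U$ of $v$. For continuous $Y_\mu$, this means $Y_\mu(v)=0$.
- The signal is *restoring* if, for each noise law and bounded set of means, $v^\top Y_\mu(v)\le0$ for all $v\in\mathcal S$ outside some ball.
- A *reversal* is a noise law and a mean $\mu\in\mathcal S\setminus\{0\}$ for which $-t\mu$ is an equilibrium for some $t\ge0$.

At a reversal, a decision with the largest expected cost is optimal under the equilibrium prediction. The negative subgradients of a Fisher consistent convex loss form a restoring signal without reversals (Lemma 1).

## 3.4 Cycle-Margin Losses

Our result on preprocessing concerns nonzero predictions. A *cycle-margin loss* is a convex loss with the following properties for every generic $c$.

1. It is bounded above on $N(x^\star(c))$, the predictions with no improving residual cycle.
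2. Its infimum over $\{v:\operatorname{Opt}(v)\ne\{x^\star(c)\}\}$ exceeds its overall infimum.
3. Its subgradients are bounded by a fixed polynomial in $\|c\|$, and it either has finitely many linear pieces or has a Lipschitz gradient.

Examples are the unnormalized GapCycle hinge with positive margin and any positive cycle weights, sums of cycle violations, and LAVA with positive margin and all adjacent vertices. SPO+ and the Gaussian-perturbed Fenchel–Young loss (Berthet et al., 2020) also qualify. Additive constants are ignored.

# 4 THEORY

We first determine where a consistent signal must point and then derive the computational consequences. Appendix A contains all proofs.

## 4.1 What a Consistent Signal Must Contain

**Theorem 1** (The zero prediction). *Let $y$ be a restoring residual signal with no reversal under Gaussian noise. For almost every $c$,*

$$y(0,-c)=-y(0,c)\qquad\text{and}\qquad y(0,c)\in D\big(x^\star(c),x^\star(-c)\big)\setminus\{0\}.$$

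**Proof sketch.** If the mean update at zero were nonzero for a centered Gaussian, a degree argument would produce a reversal at a nearby mean. Thus $y(0,\cdot)$ integrates to zero against every centered Gaussian, which forces it to be odd. Equation (2) gives the second claim.

The same phenomenon occurs on every face. The prediction selects the face, so one training example must answer a different optimization question for each face.

**Theorem 2** (Every tied face). *Let $\ell$ be a cycle-margin loss that is Fisher consistent under symmetric noise. Fix $\rho$ such that $F=\operatorname{Opt}(\rho)$ is not a vertex. For almost every $c$ with $x^\star(c)\in F$, every limit point as $t\to\infty$ of negative subgradients of $\ell(\cdot,c)$ at $t\rho$ lies in*

$$D\big(x^\star(c),x^\dagger\big)\setminus\{0\},\qquad x^\dagger=\arg\max_{x\in F}c^\top x .$$

**Proof sketch.** Reflect $c$ through a large multiple of $\rho$. The reflected cost has optimum $x^\dagger$. Concentrate the distribution near these two costs and apply the degree argument along $F$. The two updates can cancel only if both are parallel to $F(x^\star(c),x^\dagger)$.

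## 4.2 One Gradient, One Solve

Let $H$ be a bipartite multigraph on nodes $a_1,\dots,a_n$ and $b_1,\dots,b_n$. Its *double* $H^+$ consists of $H$, a disjoint copy with nodes $a_i',b_j'$, and the $2n$ *links*

$$a_ia_i',\qquad b_jb_{j+1}'\qquad(\text{indices modulo }n).$$

The double is bipartite, so its perfect matchings are the vertices of a unit-capacity MCF problem. The links form one perfect matching, $x^0$. A perfect matching $M$ of $H$, used in both copies, gives another, $x^M$.

Given weights $w_e\in[0,W]$, let $c^w$ be zero on the links and $2nW+1-w_e$ on both copies of $e$.

**Theorem 3** (Consistent gradients are solvers).

**(a)** *Suppose $w$ is integral and $H$ has a unique minimum-weight perfect matching $M$. Let $y$ be a restoring residual signal on $H^+$ with no Gaussian reversal. For almost every $c$ with $\|c-c^w\|_\infty<1/(4n)$, the reference optimum is $x^0$ and*

$$y(0,c)=\lambda\,(x^M-x^0)\qquad\text{for some }\lambda>0 .$$

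**(b)** *Let $H$ have parallel edges of weights $0,\dots,W$ between every $a_i$ and $b_j$. Call a subgraph $I$ with a perfect matching an instance, and let $\rho_I$ indicate both copies of the edges outside $I$. There is an open ball of costs, all with reference optimum $x^0$, with the following property.*

*Let $\ell$ be any cycle-margin loss on $H^+$ that is Fisher consistent under symmetric noise. For almost every $c$ in the ball, every instance $I$, and all sufficiently large $t$, take any negative subgradient of $\ell(\cdot,c)$ at $t\rho_I$. Its $n$ largest entries in the first copy form a minimum-weight perfect matching of $I$.*

**Proof sketch.** The most expensive available matching is $x^M$. Whatever $M$ is, its union with the links is a single cycle. Hence $D(x^0,x^M)$ is one ray, and Theorems 1 and 2 determine the signal up to scale.

In part (a), the input is built in linear time and its reference optimum is known in advance. In part (b), the training cost $c$ is fixed *before* the instance is chosen. No reference solutions, dual variables, or cycles computed from $c$ can therefore depend on the instance that the gradient solves. Conversely, one solve gives a gradient of SPO+.

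There is also a version for an arbitrary polytope $\mathcal X$. Add the option to decline, giving $\operatorname{conv}(\{0\}\cup(\mathcal X\times\{1\}))$. For $c=(-w,\Lambda)$ with large $\Lambda$, the reference optimum is $0$, which is adjacent to every other vertex. By Theorem 1, $y(0,c)$ is almost always a positive multiple of $(x^\star(w),1)$.

## 4.3 The Residual Graph Is Not Enough

For capacitated flows, a signal computed from the residual graph fails even with unlimited computation. Take the network of Braess (1968) with a return arc. Its arcs are $sa,sb,ab,at,bt,ts$, and its supplies and lower bounds are zero. In instance $k\in\{1,2\}$, arc $ts$ has capacity $k$ and the others have capacity one.

For positive costs, both instances have reference flow zero. They also have the same residual graph, the same cycle bottlenecks, and the same vertices adjacent to the reference flow.

**Theorem 4** (Constant regret from local information). *Suppose restoring residual signals for the two instances agree at $v=0$ on positive costs. Then one of them has a Gaussian reversal. Moreover, one has a reversal under symmetric noise with $\mathbb E\|\xi\|\le5$ at which a predicted-optimal flow has excess expected cost above $1/10$.*

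**Proof sketch.** For suitable costs, the most expensive circulation is the cycle through $ab$ in the first instance and avoids $ab$ in the second. No nonzero signal can point toward both.

## 4.4 Asymmetric Noise

Call a 0/1 polytope a *cube* if it becomes $[0,1]^d$ after deleting constant coordinates and keeping one coordinate from each class of equal or complementary ones.

**Theorem 5** (Only cubes tolerate arbitrary noise). *A 0/1 polytope has a restoring residual signal with no reversal under any noise law if and only if it is a cube.*

**Proof sketch.** The update at zero must average to zero for every mean-zero law, so it is linear in $c$. A linear update can remain residual only if the coordinates can be flipped independently.

Thus, for assignment with $n\ge3$ or a choice among three or more alternatives, even a solver cannot make such a signal consistent for all distributions.

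# 5 APPLICATION TO GAPCYCLE

GapCycle normalizes both cost vectors and adds a normalized squared-error anchor. The resulting objective is nonconvex, so we treat its global minimizers directly.

**Proposition 1** (GapCycle is not Fisher consistent). *Fix any margin $\kappa>0$ and hinge weight $\alpha>0$. There is a four-arc shortest-path problem with symmetric noise on which every prediction sufficiently close to minimizing the full GapCycle risk chooses a suboptimal path.*

The example concentrates near four cost vectors. It is given in Appendix A.8.

# 6 LIMITATIONS

The proofs use noise that is correlated across arcs; independent noise remains open. Regression losses violate (3) and are outside the results. For nonconvex signals, a reversal may be an unstable equilibrium, whereas for convex losses it is a global minimizer.

Theorem 3 compares gradient evaluation with solving and gives no absolute running-time bound. It holds for almost every cost, and the required size of $t$ in part (b) depends on the loss. Methods that carry solver state between updates are not modeled.

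# 7 CONCLUSION

Residual cycles can certify a prediction on one example, but Fisher consistency also requires updates from different examples to balance. That balance forces a single gradient to contain the solution of a new optimization problem. Within this family of losses, the solve performed by SPO+ is necessary for its guarantee.

# A PROOFS

## A.1 Convex Losses as Signals

We use two standard facts.

First, a finite convex function is either nonincreasing in a given direction from every starting point, or tends to infinity in that direction from every starting point (Rockafellar, 1970, Section 8).

Second, translation is continuous in polynomially weighted $L^1$. For a noise density $p$ and any $K$,

$$\int(1+\|c\|)^K\,|p(c-\mu)-p(c-\mu')|\,dc\longrightarrow0\qquad(\mu'\to\mu).$$

Consequently, $R_\mu(v)$ and $Y_\mu(v)$ are continuous in $\mu$, uniformly over bounded $v$. No continuity in $c$ is needed.

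**Lemma 1** (Consistent losses give restoring signals). *Let $\ell$ be a convex loss that is Fisher consistent under Gaussian noise. Every Borel choice $y(v,c)\in-\partial\ell(v,c)$ is a restoring signal. For every noise law, its equilibria minimize the risk. In particular, it has no reversal under any law for which $\ell$ is consistent.*

*Proof.* Subgradients lie in $\mathcal S$ by invariance and have polynomial growth by convexity. Since $-Y_\mu(v)\in\partial R_\mu(v)$, upper semicontinuity of the subdifferential shows that equilibria are minimizers. A reversal would contradict (1).

Suppose that, for some $h\in\mathcal S\setminus\{0\}$, the loss is nonincreasing along $h$ for almost every $c$. Take Gaussian noise, $\mu=-h$, and a minimizer $v$. Every $v+th$ with $t\ge0$ is then a minimizer. For large $t$, its optimal set lies in $\operatorname{Opt}(h)$, which is disjoint from $\operatorname{Opt}(-h)$. This contradicts (1).

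Hence, for every such $h$, $\ell(th,c)\to\infty$ on a set of costs of positive measure. By Fatou's lemma, every $R_\mu$ tends to infinity along every ray in $\mathcal S$. Being convex, it is coercive there.

Thus $R_\mu>R_\mu(0)$ on some sphere in $\mathcal S$. The inequality persists for nearby means by continuity, and outside the sphere by convexity. Compactness gives one radius for any bounded set of means. Beyond that radius,

$$-v^\top Y_\mu(v)\ge R_\mu(v)-R_\mu(0)>0. \qquad\square$$

## A.2 A Fixed-Point Alternative

**Lemma 2** (Reverse or balance). *Fix a restoring signal, a noise law, a nonzero subspace $A\subseteq\mathcal S$, a vector $\mu_0$, and $r>0$. At least one of the following holds.*

**(i)** *For some $b\in A$ with $\|b\|=r$, the mean $\mu_0+b$ has an equilibrium $v\in\mathcal S$ whose orthogonal projection onto $A$ is $-tb$, with $t\ge0$.*

**(ii)** *For some $b\in A$ with $\|b\|<r$ and some $v\in\mathcal S\cap A^\perp$,*

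$$0\in\overline{\operatorname{conv}}\;Y_{\mu_0+b}(U)$$

*for every neighborhood $U$ of $v$ within $\mathcal S\cap A^\perp$.*

*Proof.* For $z\in\mathcal S$, let $P(z)$ be its nearest point in $\{b\in A:\|b\|\le r\}$. Define

$$v(z)=z-P(z),\qquad \Psi(z)=Y_{\mu_0-P(z)}\big(v(z)\big).$$

The map $v(z)$ is Lipschitz and $\Psi$ is locally bounded. Since the signal is restoring, $v(z)^\top\Psi(z)\le0$ for all large $z$.

Let $\Psi_\delta$ be the average of $\Psi$ over balls of radius $\delta$ in $\mathcal S$. This map is continuous. On a fixed, sufficiently large sphere, $v(z)^\top\Psi_\delta(z)\le C\delta$ for a constant $C$. For small $\delta$, the field

$$\Psi_\delta(z)-\sqrt\delta\,v(z)$$

therefore has negative inner product with $v(z)$ on that sphere. Straight-line homotopies take it to $-v(z)$ and then to $-z$ without meeting zero. Its Brouwer degree is nonzero, so it vanishes at some $z_\delta$ inside the sphere.

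Let $z$ be a limit point of $z_\delta$ as $\delta\to0$. Since $\Psi_\delta(z_\delta)\to0$, zero lies in the closed convex hull of $\Psi$ on every neighborhood of $z$. Put $b=-P(z)$ and $v=v(z)$. By uniform continuity in the mean, we may replace the nearby means in this statement by $\mu_0+b$.

If the projection of $z$ onto $A$ has norm at least $r$, we obtain (i). Otherwise $v(z')\in\mathcal S\cap A^\perp$ for all $z'$ near $z$, and we obtain (ii). □

Taking $A=\mathcal S$ and $\mu_0=0$ gives

$$\text{either there is a reversal with }\|\mu\|=r,\quad\text{or }Y_\mu(0)=0\text{ for some }\|\mu\|<r. \tag{4}$$

Letting $r\to0$, a noise law with no reversal must satisfy

$$\mathbb E\,y(0,\xi)=0. \tag{5}$$

## A.3 Proof of Theorem 1

Put $G(c)=y(0,c)+y(0,-c)$. Equation (5) gives

$$\int G(c)\,e^{-c^\top Qc}\,dc=0$$

for every positive definite $Q$. Differentiating at $Q=I$ shows that every moment of even total degree of $G(c)e^{-\|c\|^2}$ vanishes. The other moments vanish because $G$ is even. The Fourier transform of this function is entire and has zero Taylor series. Hence $G=0$ almost everywhere.

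Now suppose $c$ and $-c$ are generic and $G(c)=0$. Choose $\pi$ with $\operatorname{Opt}(\pi)=F(x^\star(c),x^\star(-c))$. By (2) and (3), both $\pi^\top y(0,c)$ and $\pi^\top y(0,-c)$ are nonnegative. Their sum is zero, so both vanish. The second identity in (2) completes the proof. □

## A.4 Proof of Theorem 2

We may assume $\rho\in\mathcal S$. Put $A=\operatorname{span}(F-F)$. Property 1 of a cycle-margin loss makes $\ell(\cdot,c)$ nonincreasing along every direction in $N(x^\star(c))$. All its negative subgradients therefore lie in $T(x^\star(c))$.

**Step 1: the limiting loss.** When $x^\star(c)\in F$, define the decreasing limit

$$\ell_F(v,c)=\lim_{t\to\infty}\ell(v+t\rho,c),\qquad Z(c)=-\partial\ell_F(0,c).$$

The function $\ell_F$ is finite, convex, and at most $\ell$. For $u\in A^\perp$ and large $t$, we have $\operatorname{Opt}(u+t\rho)=F$, so $u+t\rho\in N(x^\star(c))$. This gives $\ell_F(v+u,c)\le\ell_F(v,c)$. Applying the same inequality to $-u$ shows that $\ell_F$ is invariant along $A^\perp$. It is also bounded above on $N(x^\star(c))$. Thus

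$$Z(c)\subseteq A\cap T(x^\star(c)).$$

Passing to the limit in the subgradient inequality shows that $Z(c)$ contains all the limit points in the theorem. Since $\operatorname{Opt}(t\rho)=F$ is not a vertex, property 2 gives

$$\ell_F(0,c)>\inf\ell(\cdot,c)\ge\inf\ell_F(\cdot,c).$$

Hence $0\notin Z(c)$.

Fix a closed ball $B$, with center $c_0$, on which $x=x^\star(c)\in F$ and $x^\dagger$ are unique and constant. Countably many such balls cover almost all relevant costs. Choose $\pi$ with $\operatorname{Opt}(\pi)=F(x,x^\dagger)$, and a Borel selection $z(c)\in Z(c)$ maximizing $\pi^\top z$. By (2), it suffices to prove

$$\pi^\top z(c)=0\qquad\text{for almost every }c\in B. \tag{6}$$

**Step 2: a choice of subgradients.** For $v\in A^\perp$, put $\gamma(v,c)=\ell(v,c)-\ell_F(0,c)\ge0$. For every $u$,

$$\ell(u,c)\ge\ell_F(0,c)-z(c)^\top u=\ell(v,c)-z(c)^\top(u-v)-\gamma(v,c). \tag{7}$$

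Thus $z(c)$ is a negative subgradient at $v$ whenever $\gamma(v,c)=0$. Set $y(v,c)=z(c)$ at these points for $c\in B$. Elsewhere use any Borel choice of negative subgradients. Lemma 1 applies to this signal.

**Step 3: a reflected distribution.** Choose $\tau$ large enough that

- $x^\star(2\tau\rho-c)=x^\dagger$ for every $c\in B$, and
- $\operatorname{Opt}(\tau\rho+b)\subseteq F$ whenever $\|b\|\le1$.

Put $B'=2\tau\rho-B$. Consider the cost law that is uniform on each of $B$ and $B'$ with probability $(1-\varepsilon)/2$, and is $\mathcal N(\tau\rho,I)$ with probability $\varepsilon$. It has a positive density symmetric about $\tau\rho$. Apply Lemma 2 to its noise, with $\mu_0=\tau\rho$ and $r=1$.

In either alternative, $v$ is an equilibrium and hence a risk minimizer. Consistency gives

$$\operatorname{Opt}(v)\subseteq\arg\min_{x'\in F}b^\top x'. \tag{8}$$

In particular, $\operatorname{Opt}(v)$ is the set of minimizers of $v$ over $F$.

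In alternative (i), that set contains a maximizer of $b$ over $F$. This contradicts (8), since $b\in A\setminus\{0\}$. Alternative (ii) therefore holds, at some $v_\varepsilon\in A^\perp$. This prediction is constant on $F$, so (8) forces $b=0$. The mean is consequently the original mean $\tau\rho$.

**Step 4: two quantities tend to zero.** Let $L(v)$ be the average loss over $B\cup B'$. By alternative (ii), we can choose $v'_\varepsilon\in A^\perp$ near $v_\varepsilon$ such that

$$\pi^\top Y_{\tau\rho}(v'_\varepsilon)\le\varepsilon,\qquad L(v'_\varepsilon)\le L(v_\varepsilon)+\varepsilon.$$

By (2), $\pi^\top y\ge0$ on both balls. By property 3, the Gaussian contributes $O(\varepsilon)$ to the mean update, uniformly in the prediction. Therefore

$$\int_B\pi^\top y(v'_\varepsilon,c)\,dc\longrightarrow0. \tag{9}$$

Compare the minimizer $v_\varepsilon$ with a fixed prediction $t\rho$. Since the loss is nonnegative, $\limsup_{\varepsilon\to0}L(v'_\varepsilon)\le L(t\rho)$. Now let $t\to\infty$. Both balls have their optimum in $F$, so $\gamma\ge0$ on both, and

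$$\int_B\gamma(v'_\varepsilon,c)\,dc\longrightarrow0. \tag{10}$$

Along a subsequence, the nonnegative integrands in (9) and (10) tend to zero for almost every $c\in B$. Fix such a $c$.

**Step 5: identifying the limit.** Suppose first that $\ell(\cdot,c)$ has a $\Lambda$-Lipschitz gradient. By (7), the function $u\mapsto\ell(u,c)+z(c)^\top u$ is within $\gamma(v'_\varepsilon,c)$ of its infimum at $v'_\varepsilon$. A gradient step with step size $1/\Lambda$ then gives

$$\|y(v'_\varepsilon,c)-z(c)\|^2\le2\Lambda\,\gamma(v'_\varepsilon,c)\longrightarrow0.$$

This proves (6).

Suppose instead that $\ell(\cdot,c)$ has finitely many linear pieces. If a negative subgradient $y$ at $v\in A^\perp$ has $\pi^\top y=0$, then $y\in D(x,x^\dagger)\subseteq A$. Hence $\rho^\top y=0$, so $\ell(v+t\rho,c)\ge\ell(v,c)$ and $\gamma(v,c)=0$.

Consequently, wherever $\gamma(v,c)>0$, every active piece has $\pi^\top y>0$. There are finitely many pieces, so all negative subgradients at such points satisfy $\pi^\top y\ge\eta(c)$ for some $\eta(c)>0$. Since $\pi^\top y(v'_\varepsilon,c)\to0$, eventually $\gamma(v'_\varepsilon,c)=0$. Our choice of signal then gives $y(v'_\varepsilon,c)=z(c)$, which proves (6). □

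## A.5 Proof of Theorem 3

**The single cycle.** Suppose $M$ matches $a_i$ to $b_{\sigma(i)}$. Starting at $b_j$ and alternating between $x^0$ and $x^M$ gives

$$b_j\to b'_{j+1}\to a'_{\sigma^{-1}(j+1)}\to a_{\sigma^{-1}(j+1)}\to b_{j+1}.$$

The union is therefore one cycle through all $4n$ nodes. The fractional perfect matchings supported on it form the segment $[x^0,x^M]$. This segment is a face, so

$$D(x^0,x^M)=\{\lambda(x^M-x^0):\lambda\ge0\}. \tag{11}$$

**Part (a).** Write $\Lambda=2nW+1$. Under $c^w$, the matching $x^0$ costs zero and every other perfect matching costs at least one.

A perfect matching that uses a link costs at most $(2n-1)\Lambda$. One that uses no link costs at least

$$2n(\Lambda-W)=(2n-1)\Lambda+1.$$

The most expensive matching thus uses no link and minimizes $w$ separately in the two copies. It is $x^M$, and by integrality it wins by at least one.

Two perfect matchings differ on at most $4n$ edges. The stated perturbations therefore preserve $x^\star(c)=x^0$ and $x^\star(-c)=x^M$. Theorem 1 and (11) give the result.

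**Part (b).** Add generic numbers in $(0,1/n)$ to the weights of $H$, so that all its perfect matchings have distinct weights. Each instance $I$ now has a unique optimum $M_I$, which is also optimal for the original weights. Form $c^w$ from the perturbed weights, using $W+1$ in place of $W$.

The face $F_I=\operatorname{Opt}(\rho_I)$ consists of the fractional matchings that use only links and the two copies of $I$. It contains $x^0$ and $x^{M_I}$. As in part (a), these are its unique cheapest and most expensive vertices, and $x^0$ is the unique cheapest vertex overall. There are finitely many instances, so these statements hold simultaneously on an open ball around $c^w$.

Apply Theorem 2 to each $F_I$ and discard the finite union of exceptional null sets. The subgradients are bounded, and by (11) every limit point of their negatives is a positive multiple of $x^{M_I}-x^0$. For all large $t$, the $n$ largest first-copy entries are therefore exactly the edges of $M_I$. □

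## A.6 Proof of Theorem 4

Let $z,o_1,o_2$ be the unit circulations on the cycles $sabts$, $sats$, and $sbts$. Instance 1 has vertices $0,z,o_1,o_2$. Instance 2 has these vertices and $o_1+o_2$.

Let $c_0$ be two on $sa,ab,bt$ and one elsewhere. Then

$$c_0^\top z=7,\qquad c_0^\top o_i=4,\qquad \|z-o_i\|=\sqrt3,\qquad\|o_1+o_2-z\|=2.$$

For $\|c-c_0\|<1/2$, the cheapest flow is zero in both instances. The most expensive is $z$ in instance 1 and $o_1+o_2$ in instance 2.

Call the corresponding cones $D_1=D(0,z)$ and $D_2=D(0,o_1+o_2)$. The first is the ray through $z$. Every vector in the second vanishes on $ab$. Hence

$$D_1\cap D_2=\{0\}. \tag{12}$$

Theorem 1 now gives a Gaussian reversal in one instance.

For the quantitative claim, put $r=1/6$. Let the noise be uniform on each ball $B(\pm c_0,2r)$ with probability $(1-\varepsilon)/2$, and standard Gaussian with probability $\varepsilon$. Since $\|c_0\|=\sqrt{15}$, we have $\mathbb E\|\xi\|\le5$.

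Suppose instance $k$ has no reversal with $\|\mu\|=r$ for any $\varepsilon\in(0,1)$. Apply (4) and let $\varepsilon\to0$ along a subsequence on which the means converge. For some $\|\mu\|\le r$, we obtain

$$\int_{B(c_0+\mu,2r)}y(0,c)\,dc+\int_{B(-c_0+\mu,2r)}y(0,c)\,dc=0.$$

These open balls lie within distance $1/2$ of $c_0$ and $-c_0$, respectively. Taking the inner product with the vector $\pi$ from (2) makes both integrands nonnegative. Both must vanish almost everywhere. Since the first ball contains $B(c_0,r)$, we get $y(0,c)\in D_k$ almost everywhere on $B(c_0,r)$. By (3) and (12), this cannot hold for both instances.

One instance therefore has a reversal with $\|\mu\|=1/6$. The vectors $z,o_1,o_2$ form a basis of $\mathcal S$, with Gram matrix

$$\begin{pmatrix}4&2&2\\2&3&1\\2&1&3\end{pmatrix}.$$

Its least eigenvalue is $4-2\sqrt2$. Since zero is feasible, the excess expected cost of a most expensive flow is at least

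$$\max\{|\mu^\top z|,|\mu^\top o_1|,|\mu^\top o_2|\}\ge\frac16\sqrt{\frac{4-2\sqrt2}{3}}>\frac1{10}. \qquad\square$$

## A.7 Proof of Theorem 5

Suppose such a signal exists. Let $f$ be bounded and compactly supported, with $\int f=0$ and $\int cf(c)\,dc=0$. Adding a small multiple of $f$ to the standard Gaussian density gives another noise law. Equation (5) therefore implies $\int y(0,c)f(c)\,dc=0$.

On any ball, take $f$ to be the residual of the least-squares affine fit to a coordinate of $y(0,\cdot)$. This shows that $y(0,\cdot)$ is affine almost everywhere. Its constant term is zero by (5), so $y(0,c)=Jc$ for a matrix $J$.

By continuity, $JN(x)\subseteq T(x)$ at every vertex. The cone $T(x)$ contains no line, so $J$ vanishes on $\mathcal S^\perp$. If $J\mu=0$ for a nonzero $\mu\in\mathcal S$, then $Y_\mu(0)=0$, which is a reversal. Thus $\ker J=\mathcal S^\perp$.

At a vertex $x$, put $s_i=1-2x_i$. Each signed unit vector $s_ie_i$ lies in $N(x)$, so duality gives

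$$s_is_jJ_{ij}\ge0.$$

Unless coordinates $i$ and $j$ are equal or complementary throughout $\mathcal X$, the product $s_is_j$ takes both signs, and $J_{ij}=0$.

Fix a nonconstant coordinate $j$. The vector $Je_j$ is nonzero, lies in $\mathcal S$, and is supported on the class of $j$. After the coordinate reduction in Section 4.4, it is a nonzero multiple of one coordinate vector. Since $s_jJe_j\in T(x)$, the reduced polytope contains an initial part of the cube edge leaving $x$ in that coordinate. A 0/1 polytope containing such a segment contains the whole edge. Every coordinate can therefore be flipped at every vertex, and $\mathcal X$ is a cube.

Conversely, express predictions and costs in the cube's reduced coordinates and use

$$\ell(v,c)=\sum_j|c_j|\,[1-\operatorname{sign}(c_j)v_j]_+ .$$

Its negative gradient at zero satisfies (3). The $j$th term of the risk has slope $-\mu_j$ on $[-1,1]$ and increases strictly away from that interval. Thus $\ell$ is Fisher consistent for every noise law, and Lemma 1 applies. □

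## A.8 Proof of Proposition 1

The full GapCycle loss is a normalized squared error plus $\alpha$ times

$$\mathcal H(\hat c,c)=\max_C\left[\frac{\kappa\,a_C^\top\bar c-a_C^\top\bar{\hat c}}{|C|}\right]_+ .$$

Here $C$ ranges over the residual cycles at $x^\star(c)$, $a_C$ is the signed incidence vector of $C$, and bars denote stabilized Euclidean normalization.

Route one unit through two stages, each consisting of two parallel unit-capacity arcs. In stage $j$, give the first arc cost $K-d_j/2$ and the second cost $K+d_j/2$. Let $d$ be uniform on

$$(17,-9),\qquad(-1,11),\qquad(15,3),\qquad(1,-1).$$

This law is symmetric about $(8,1)$, so the first arc is better on average in both stages.

Let $w_j$ be $2K/\kappa$ times the second-minus-first difference of the normalized prediction in stage $j$. Each stage has one residual cycle, of length two. As $K\to\infty$, $(4K/\kappa)\,\mathbb E\mathcal H$ converges, uniformly over predictions, to

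$$\Phi(w)=\mathbb E\max_{j\in\{1,2\}}[\operatorname{sign}(d_j)(d_j-w_j)]_+ .$$

Keeping one term for each of the four costs gives

$$4\Phi(w)\ge(9+w_2)+(1+w_1)+(15-w_1)+(1+w_2)=26+2w_2 .$$

On the other hand, $4\Phi(11,-1)=8+12+4+0=24$.

A prediction $K\mathbf 1+O(1)$ achieves $w\to(11,-1)$. Its normalized squared error is $O(K^{-2})$, which vanishes after multiplication by $4K/\kappa$. The squared error of every other prediction is nonnegative. For large $K$, every prediction with $w_2\ge0$ therefore has risk bounded away from the infimum. All sufficiently near-minimizers have $w_2<0$ and choose the wrong arc in stage two.

Finally, fix $K$ and add small isotropic Gaussian noise. The loss is bounded and is continuous at the four costs uniformly in the prediction. The strict gap persists, and the resulting noise has a positive symmetric density. □
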